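\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[lemma]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Fr}{\mathrm{Fr}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A Certificate-free Proof of Low-noise Generalization Bounds\\
for Inductive Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ledent, Alves, Lei, Guermeur and Kloft stated generalization bounds for inductive matrix completion which are proportional to the noise level once the sample size passes the exact recovery threshold. We give a short proof that builds no dual certificate. We write the error as a linear predictor whose nuclear norm is controlled by the mean absolute error itself. One Rademacher estimate then gives both exact recovery and the noisy bounds. The printed theorem needs three corrections, and we show by counterexample that it is false if any one of them is omitted. We prove the corrected theorem with the original threshold and rate, with fewer logarithmic factors, and for all Lipschitz losses, bounded or not.
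\end{abstract}

\section{Introduction}

Matrix Completion (MC) asks for a low-rank matrix $R\in\R^{m\times n}$ to be reconstructed from $N$ randomly chosen entries $\xi^1,\dots,\xi^N$. In \emph{Inductive Matrix Completion} (IMC), the learner also knows feature matrices $X\in\R^{m\times a}$ and $Y\in\R^{n\times b}$, and predicts with a matrix of the form $XMY^\top$. For exact observations, the usual estimator solves
\begin{equation}\label{eq:hard}
\min_M \|M\|_*\quad\text{subject to}\quad [XMY^\top]_{\xi^k}=R_{\xi^k}\quad (k\le N).
\end{equation}
For observations $R_{\xi^k}+\zeta_k$ corrupted by noise, it solves
\begin{equation}\label{eq:soft}
\min_M\ \frac1N\sum_{k=1}^N\big([XMY^\top]_{\xi^k}-R_{\xi^k}-\zeta_k\big)^2+\lambda\|M\|_*.
\end{equation}

\emph{Exact recovery} results are normally proved with dual certificates, and \emph{approximate recovery} results with Rademacher complexities. Ledent et al.~\cite{L} connected the two. Their main theorem (Theorem~2 there) says that $\widetilde O(\mu^5r^2(a+b)\sigma_0^{-4}\log(mn/\Delta))$ samples suffice for~\eqref{eq:soft} to achieve, with probability $1-\Delta$ and up to logarithms, the rate
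\begin{equation}\label{eq:rate}
\mathcal E:=\sigma\mu\sigma_0^{-2}\,\frac{a^{3/2}\sqrt b}{\sqrt N}
\end{equation}
for bounded Lipschitz losses. Here $r$ is the rank, $\sigma$ the noise level, $\mu$ the coherence, and $\sigma_0$ the smallest singular value of the features. Their Theorems~1 and~3 cover exact recovery and the absolute loss. The argument constructs a certificate by the golfing scheme from five concentration lemmas, perturbs it to allow for noise, and then applies a Talagrand-type inequality.

We show that the Rademacher half of this toolkit is enough. Our contributions are as follows.
\begin{enumerate}
\item We prove one inequality, valid for all $M$ simultaneously, which bounds the mean absolute error by the sampled absolute error and the excess nuclear norm (Lemma~\ref{lem:main}). Exact recovery is immediate from it (Theorem~\ref{thm:exact}).
\item We deduce the rate~\eqref{eq:rate} for every Lipschitz loss by maximizing a quadratic (Theorem~\ref{thm:noisy}).
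\item We show that the statement printed in~\cite{L} is false as it stands. Section~\ref{sec:setting} lists the three corrections we make, and Appendix~\ref{app:examples} shows that none can be omitted.
\item As a by-product, we obtain a rate whose dependence on $a,b$ matches the exact recovery threshold (Theorem~\ref{thm:sharp}), as asked for in the conclusion of~\cite{L}.
\end{enumerate}
The complete proofs are in Appendices~\ref{app:classic}--\ref{app:proofs}. They use no lemma from~\cite{L} and no earlier recovery theorem.

\section{Related work}

\noindent\textbf{Exact recovery with the nuclear norm:}
The certificate method for MC is due to Cand\`es and Recht~\cite{CR} and Cand\`es and Tao~\cite{CT}. The simplest earlier proof we know is Recht's version~\cite{Recht} of Gross's golfing scheme~\cite{Gross}, and golfing remains the textbook approach~\cite{BSS}. It was extended to orthonormal side information in~\cite{Xu,Chen}. Recently, Hariri~\cite{Hariri} and Yan et al.~\cite{Yan} reached the optimal sample size for noiseless MC, using certificates analysed through trace moments and $U$-statistics respectively. Without side information their sample bounds are stronger than ours, since they need no joint incoherence.

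\smallskip\noindent\textbf{Perturbed exact recovery:}
Bounds for MC which vanish with the noise appear in~\cite{CP,CCFMY}. Yang and Ma~\cite{YM} prove Frobenius norm bounds for a nonconvex IMC algorithm. They assume orthonormal features and sufficiently small noise, and their sample size depends on the condition number of $R$.

\smallskip\noindent\textbf{Approximate recovery results:}
Symmetrization, contraction and matrix concentration are a standard combination for nuclear norm balls~\cite{FS,NW,Klopp}, and the proof of Lemma~\ref{lem:main} follows that pattern. The bounds in those works involve an a priori bound on the entries and do not give exact recovery when $\sigma=0$.

\smallskip\noindent\textbf{Sampling in $\ell_1$:}
The closest technique to ours comes from embeddings of subspaces of $L_1$. Talagrand~\cite{Tal} removes the absolute values by contraction. In their elementary version of his argument, Cohen and Peng~\cite[Section~8]{CoP} control the resulting linear process through a projection onto the subspace and $\ell_1$--$\ell_\infty$ duality. We borrow this idea for the tangent space at the ground truth. What we add is that joint incoherence controls the component \emph{outside} the tangent space by the same $\ell_1$ norm, so the argument extends to all matrices. Isometries in $\ell_1$ were also used, together with a certificate, in phase retrieval~\cite{CSV}.

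\section{Notation and setting}\label{sec:setting}

We write $\|\cdot\|$ for the spectral or Euclidean norm, and $\|\cdot\|_*$ and $\|\cdot\|_{\Fr}$ for the nuclear and Frobenius norms. The largest absolute entry is $\|\cdot\|_\infty$, and the largest Euclidean norm of a row is $\|\cdot\|_{2,\infty}$.

The pairs $(\xi^k,\zeta_k)$ are i.i.d.\ copies of $(\xi,\zeta)$, where $\xi$ has the uniform distribution $\U$ on $[m]\times[n]$. The law of $\zeta$ may depend on $\xi$. We write $\Omega$ for the list of sampled entries, and for $H\in\R^{m\times n}$ we set
\[
\|H\|_\U=\frac1{mn}\sum_{i,j}|H_{i,j}|,\qquad \|H\|_\Omega=\frac1N\sum_{k=1}^N|H_{\xi^k}|.
\]
We normalize the features as in~\cite{L}. Thus $X=\bar X\Sigma_1$ and $Y=\bar Y\Sigma_2$, where $\bar X,\bar Y$ have orthonormal columns and $\Sigma_1,\Sigma_2$ are diagonal with diagonal entries in $[\sigma_0,1]$, $\sigma_0>0$.

\begin{assumption}[Realizability]\label{as:real}
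$R=XM_*Y^\top$, where $M_*$ has rank $r\ge1$ and compact singular value decomposition $ADB^\top$.
\end{assumption}

\begin{assumption}[Subgaussian noise]\label{as:noise}
$\E[e^{t\zeta}\mid\xi]\le e^{t^2\sigma^2/2}$ for all $t\in\R$, where $\sigma>0$.
\end{assumption}

The formulation by mean zero and subgaussian tails is equivalent up to an absolute factor in $\sigma$~\cite[Proposition~2.5.2]{Ver}.

\begin{assumption}[Incoherence]\label{as:inc}
For some $\mu,\mu_1$, and with $\rho:=\sigma_0^{-2}\sqrt{\mu_1r}$,
\begin{enumerate}
\item[(a)] $\|\bar X\|_{2,\infty}\le\sqrt{\mu a/m}$ and $\|\bar Y\|_{2,\infty}\le\sqrt{\mu b/n}$;
\item[(b)] $\|\bar X\Sigma_1^{-1}AB^\top\Sigma_2^{-1}\bar Y^\top\|_\infty\le\rho/\sqrt{mn}$;
\item[(c)] $\|XA\|_{2,\infty}\le\rho/\sqrt m$ and $\|YB\|_{2,\infty}\le\rho/\sqrt n$.
\end{enumerate}
\end{assumption}

\noindent\textbf{Optimization problem:}
We write $\widehat R=X\widehat MY^\top$, where $\widehat M$ is any solution of~\eqref{eq:soft}, and we put $\Lambda=\lambda\rho\sqrt{mn}$. Our basic bound holds for every $\lambda>0$. It gives the rate~\eqref{eq:rate} when, for some $C\ge1$,
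\begin{equation}\label{eq:lambda}
\frac{\lambda_0}{C}\le\lambda\le C\lambda_0,\qquad
\lambda_0:=\min\left\{\frac{\sigma\sigma_0^2}{\sqrt{aN}},\ \frac{\mathcal E}{\rho\sqrt{mn}}\right\}.
\end{equation}

\noindent\textbf{Corrections to the original statement:}
We depart from~\cite{L} in three places.
\begin{enumerate}
\item \emph{The risk of $R$ is subtracted.} The printed bound concerns the expected loss on a noisy observation. In general this does not tend to zero for any predictor (Example~\ref{ex:const}), so we bound the excess risk.

\item \emph{The parameter $\lambda$ is capped.} In~\cite{L}, $\lambda_0$ is the first term of the minimum in~\eqref{eq:lambda}. We keep that value whenever $\mu_1rmn\le\mu^2\sigma_0^{-4}a^4b$. For larger matrices it can shrink the estimate to zero (Example~\ref{ex:const}).

\item \emph{Condition (c) is made explicit.} Conditions (a) and (b) are the hypotheses under which~\cite{L} carries out its proofs. Those proofs also import estimates from~\cite{Xu} which require the row and column spaces of $R$ to be $\mu$-incoherent, and they use $\mu\le4\mu_1\sigma_0^{-4}$. These two unstated requirements give $\|XA\|_{2,\infty}\le\sqrt{\mu r/m}\le2\rho/\sqrt m$, and likewise for $YB$, which is (c) up to a factor of two. When $\sigma_0=1$, (c) follows from (b), by~\eqref{eq:dualrows}. In general, all three theorems of~\cite{L} fail without it (Example~\ref{ex:had}).
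\end{enumerate}

\section{Main results}

Assumptions~\ref{as:real}--\ref{as:inc} are in force. Fix $\Delta\in(0,1)$ and set
\begin{equation}\label{eq:N0}
\theta=\log\frac{8mn}{\Delta},\qquad N_0=3456\,\mu\mu_1r(a+b)\sigma_0^{-4}\,\theta .
\end{equation}

\subsection{Exact recovery}

\begin{theorem}\label{thm:exact}
If $N\ge N_0$, then with probability at least $1-\Delta$ every solution $M$ of~\eqref{eq:hard} satisfies $XMY^\top=R$.
\end{theorem}

\noindent\textbf{Remark:}
The threshold in the main text of~\cite{L} is obtained there by substituting $\mu_1=\mu^4r$. The same substitution gives $N_0=3456\,\mu^5r^2(a+b)\sigma_0^{-4}\theta$, with no hidden logarithms. It is valid, for instance, if the entries of $XA$ and $\sigma_0\bar X\Sigma_1^{-1}A$ are at most $\mu/\sqrt m$ in absolute value, and likewise for $Y,B$. Separate entrywise bounds on $\bar X,\bar Y,A,B$, from which~\cite{L} derives it, do not suffice (Example~\ref{ex:had}).

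\subsection{Approximate recovery in a low-noise setting}

The next result is the corrected form of Theorems~2 and~3 of~\cite{L}.

\begin{theorem}\label{thm:noisy}
If $N\ge N_0$, then with probability at least $1-\Delta$, for all $\lambda>0$,
\begin{equation}\label{eq:alllambda}
\|\widehat R-R\|_\U\le5\Lambda+\frac{4\sigma^2ab\,\theta}{N\Lambda}.
\end{equation}
On the same event, if $\lambda$ satisfies~\eqref{eq:lambda} and the loss $\ell$ is $L_\ell$-Lipschitz in its first argument, then
\begin{equation}\label{eq:risk}
\E_{\xi,\zeta}\big[\ell(\widehat R_\xi,R_\xi+\zeta)-\ell(R_\xi,R_\xi+\zeta)\big]
\le 9CL_\ell\,\sigma\mu\sigma_0^{-2}\,\frac{a^{3/2}\sqrt b}{\sqrt N}\,\log\frac{8mn}{\Delta}.
\end{equation}
\end{theorem}

\noindent\textbf{Remark:}
Compared with~\cite{L}, one logarithm replaces $\log^3(Nmn/\Delta)$, and the term involving an upper bound on $\ell$ disappears. In particular, the absolute loss needs no separate treatment. With the uncapped $\lambda$ of~\cite{L}, the same proof gives~\eqref{eq:risk} with the additional shrinkage term $5CL_\ell\sigma\sqrt{\mu_1rmn/(aN)}$.

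\smallskip
A different tuning gives a better dependence on $a$ and $b$.

\begin{theorem}\label{thm:sharp}
If $N\ge N_0$, then with probability at least $1-\Delta$ we have $\|\widehat R-R\|_\U\le4\Lambda$ whenever $\Lambda\ge\sigma\sqrt{N_0/N}$. For the smallest such $\Lambda$, the excess risk in~\eqref{eq:risk} is at most $4L_\ell\sigma\sqrt{N_0/N}$.
\end{theorem}

\section{Proof strategy}

\subsection{Background on existing techniques}

For a candidate $M\in\R^{a\times b}$, define its error and its normalized excess nuclear norm by
\begin{equation}\label{eq:Hgamma}
H=XMY^\top-R,\qquad \gamma(M)=\frac{\|M\|_*-\|M_*\|_*}{\rho\sqrt{mn}}.
\end{equation}
Exact recovery means that $\|H\|_\Omega=0$ and $\gamma(M)\le0$ force $H=0$. As in~\cite{CR}, we start from the subgradient inequality. It bounds the part of $M-M_*$ outside the tangent space by the excess nuclear norm and the linear term $\langle AB^\top,M-M_*\rangle$. A certificate serves to cancel this linear term almost exactly, and the precision required is the reason for the iterations of the golfing scheme.

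\subsection{Removing the dual certificate: proof strategy}

We keep the linear term and bound it by a multiple of $\|H\|_\U$, using (b) and H\"older's inequality. The tangent part of the error is a combination of $mn$ fixed functions, and its coefficients have $\ell_1$ norm $\|H\|_\U$. An $\ell_1$ norm is the nuclear norm of a diagonal matrix, so the two parts fit into one representation:
\[
H_\xi=\langle W_\xi,V\rangle,\qquad \|V\|_*\le2\|H\|_\U+\gamma(M),
\]
where the matrices $W_\xi$ do not depend on $M$. For $N\ge N_0$, the usual Rademacher estimate for a nuclear norm ball gives $\|H\|_\U\le\|H\|_\Omega+\frac13\|V\|_*$. The term $\frac23\|H\|_\U$ is then absorbed by the left side.

\subsection{Low-noise settings: proof strategy}

The resulting inequality holds for every $M$, so it applies to $\widehat M$ unchanged. Comparing the objective~\eqref{eq:soft} at $\widehat M$ and at $M_*$ bounds $\gamma(\widehat M)$. The noise enters only through its projection onto a space of dimension at most $ab$. Repeated entries need no special treatment, and the argument is the same for all $N\ge N_0$.

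\section{Conclusion and future directions}

When the error is measured in mean absolute value, exact and low-noise recovery for IMC both follow from one uniform convergence bound. We leave two questions open. The first is whether the argument can dispense with joint incoherence, as certificate proofs do for MC~\cite{Chen,Hariri,Yan}. The second is whether it can give a comparable bound on the root mean square error.

\appendix
\numberwithin{equation}{section}

\section{Classic inequalities}\label{app:classic}

We quote three general facts: symmetrization, contraction, and the Ahlswede--Winter trace bound.

\begin{proposition}[Symmetrization and contraction]\label{prop:sym}
Let $\mathcal F$ be a uniformly bounded class of real functions on $[m]\times[n]$. Let $\epsilon_1,\dots,\epsilon_N$ be independent uniform signs, independent of the sample, and let $\Phi:\R_+\to\R_+$ be convex and increasing. Then
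\begin{align*}
\E\,\Phi\Big(\frac14\sup_{f\in\mathcal F}\Big|\sum_k\big(|f(\xi^k)|-\E|f(\xi)|\big)\Big|\Big)
&\le\E\,\Phi\Big(\frac12\sup_{f\in\mathcal F}\Big|\sum_k\epsilon_k|f(\xi^k)|\Big|\Big)\\
&\le\E\,\Phi\Big(\sup_{f\in\mathcal F}\Big|\sum_k\epsilon_kf(\xi^k)\Big|\Big).
\end{align*}
\end{proposition}

The first inequality is~\cite[Lemma~2.3.1]{VW}, and the second is~\cite[Theorem~4.12]{LT}.

\begin{proposition}[Matrix Bernstein bound]\label{prop:mgf}
Let $W$ be a random $p\times q$ matrix such that
\begin{equation}\label{eq:W}
\|W\|\le d\ \text{ almost surely},\qquad\|\E WW^\top\|\le d,\qquad\|\E W^\top W\|\le d.
\end{equation}
Let $\epsilon$ be a random variable with $\E[e^{t\epsilon}\mid W]\le e^{t^2/2}$ for all $t\in\R$. For i.i.d.\ copies $(W_k,\epsilon_k)$ and $0\le t\le1/d$,
\[
\E\exp\Big(t\Big\|\sum_{k=1}^N\epsilon_kW_k\Big\|\Big)\le(p+q)\,e^{Nt^2d}.
\]
\end{proposition}

\begin{proof}
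Let $G=\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$. Diagonalizing $G$ and using $\|tG\|\le1$ gives
\[
\E[e^{t\epsilon G}\mid W]\preceq e^{t^2G^2/2}\preceq I+t^2G^2,
\]
so $\|\E e^{t\epsilon G}\|\le1+t^2d\le e^{t^2d}$. The largest eigenvalue of $\sum_k\epsilon_kG_k$ is $\|\sum_k\epsilon_kW_k\|$. The claim now follows from the Ahlswede--Winter bound for i.i.d.\ symmetric matrices~\cite{AW}, which reads $\E\tr\exp(\sum_kt\epsilon_kG_k)\le(p+q)\|\E e^{t\epsilon G}\|^N$.
\end{proof}

\section{First consequences of the assumptions}

Let $x_i=\sqrt m\,X^\top e_i$ and $y_j=\sqrt n\,Y^\top e_j$ be the rescaled feature vectors. Put $\tilde x_i=\Sigma_1^{-2}x_i$ and $\tilde y_j=\Sigma_2^{-2}y_j$. Expectations over indices are always uniform. Since $X^\top X=\Sigma_1^2\preceq I$,
\begin{equation}\label{eq:cov}
\E_i\,x_ix_i^\top\preceq I,\qquad\E_i\,\tilde x_ix_i^\top=I,\qquad\E_i\,\tilde x_i\tilde x_i^\top\succeq I,
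\end{equation}
and the same holds for $y_j,\tilde y_j$. Condition (a) gives $\|x_i\|^2\le\mu a$, $\|y_j\|^2\le\mu b$ and $\mu\ge1$. Conditions (b) and (c) become
\begin{equation}\label{eq:bc}
|\tilde x_i^\top AB^\top\tilde y_j|\le\rho,\qquad\|A^\top x_i\|\le\rho,\qquad\|B^\top y_j\|\le\rho.
\end{equation}
Square the first inequality and average it over $j$, or over $i$. By~\eqref{eq:cov},
\begin{equation}\label{eq:dualrows}
\|A^\top\tilde x_i\|\le\rho,\qquad\|B^\top\tilde y_j\|\le\rho.
\end{equation}
In particular $\rho^2\ge\E_i\|A^\top\tilde x_i\|^2\ge r\ge1$. From now on,
\[
d:=6\mu\rho^2(a+b),\qquad\text{so that}\qquad N_0=576\,d\,\theta.
\]

\section{Main technical lemmas}

Recall the definitions of $H$ and $\gamma(M)$ in~\eqref{eq:Hgamma}. The first lemma is deterministic.

\begin{lemma}\label{lem:lift}
There are matrices $W_\xi$ of size $(mn+a)\times(mn+b)$, satisfying~\eqref{eq:W} for $\xi\sim\U$, with the following property. For every $M$ there is a matrix $V$ such that
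\[
H_\xi=\langle W_\xi,V\rangle\quad\text{for all }\xi,\qquad\|V\|_*\le2\|H\|_\U+\gamma(M).
\]
\end{lemma}

\begin{proof}
Let $Z=(M-M_*)/\sqrt{mn}$, so that $H_{i,j}=x_i^\top Zy_j$. Write $\xi=(i,j)$ and $\eta=(i',j')$. By~\eqref{eq:cov},
\begin{equation}\label{eq:invert}
Z=\E_\eta\big[H_\eta\,\tilde x_{i'}\tilde y_{j'}^\top\big].
\end{equation}
Put $P=AA^\top$, $Q=BB^\top$ and $Z_\perp=(I-P)Z(I-Q)$.

\smallskip\noindent\emph{The part outside the tangent space.}
Let $Z_\perp=A'D'B'^\top$ be a compact singular value decomposition. Since $A^\top A'=0$ and $B^\top B'=0$, the matrix $AB^\top+A'B'^\top$ has spectral norm one. Pairing it with $M$ gives
\begin{equation}\label{eq:subgrad}
\|M\|_*\ge\|M_*\|_*+\sqrt{mn}\,\big(\langle AB^\top,Z\rangle+\|Z_\perp\|_*\big).
\end{equation}
By~\eqref{eq:invert} and~\eqref{eq:bc}, $|\langle AB^\top,Z\rangle|\le\rho\|H\|_\U$. Hence
\begin{equation}\label{eq:perp}
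\|Z_\perp\|_*/\rho\le\|H\|_\U+\gamma(M).
\end{equation}

\smallskip\noindent\emph{The tangent part.}
Substituting~\eqref{eq:invert} into $Z-Z_\perp=PZ+ZQ-PZQ$ gives
\begin{equation}\label{eq:rep}
H_\xi=\E_\eta\big[H_\eta K_\eta(\xi)\big]+x_i^\top Z_\perp y_j,\qquad
K_\eta(\xi):=\alpha\beta_0+\alpha_0\beta-\alpha\beta,
\end{equation}
where
\[
\alpha=x_i^\top P\tilde x_{i'},\qquad\alpha_0=x_i^\top\tilde x_{i'},\qquad
\beta=y_j^\top Q\tilde y_{j'},\qquad\beta_0=y_j^\top\tilde y_{j'}.
\]
Fix $\eta$, and for a function $g$ of $\xi$ write $[g]=\max\{\max_\xi|g|,\ \E_\xi g^2\}$. We claim that
\[
[\alpha]\le\rho^2,\qquad[\alpha_0]\le\mu a,\qquad[\beta]\le\rho^2,\qquad[\beta_0]\le\mu b.
\]
Indeed, \eqref{eq:cov}--\eqref{eq:dualrows} give $|\alpha|\le\|A^\top x_i\|\|A^\top\tilde x_{i'}\|\le\rho^2$ and $\E_i\alpha^2\le\|P\tilde x_{i'}\|^2\le\rho^2$. Next, $\alpha_0=m(\bar X\bar X^\top)_{i,i'}$, so (a) gives $|\alpha_0|\le\mu a$ and $\E_i\alpha_0^2=m(\bar X\bar X^\top)_{i',i'}\le\mu a$. The other two bounds are symmetric.

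Because $i$ and $j$ are independent, these bounds multiply:
\[
[\alpha\beta_0]\le\mu\rho^2b,\qquad[\alpha_0\beta]\le\mu\rho^2a,\qquad[\alpha\beta]\le\rho^4.
\]
If $\rho^2\le\mu a$, the three bounds sum to at most $d/3$, and therefore $[K_\eta]\le d$. If $\rho^2>\mu a$, we take $K_\eta=\alpha_0\beta_0$ instead. Then $[K_\eta]\le\mu^2ab\le d$, and~\eqref{eq:invert} shows that the identity for $H_\xi$ in~\eqref{eq:rep} holds with $0$ in place of $Z_\perp$. In that case we make the same replacement below.

\smallskip\noindent\emph{Joining the two parts.}
Define the block-diagonal matrices
\[
W_\xi=\diag\big(K_\eta(\xi)\big)_\eta\ \oplus\ \rho\,x_iy_j^\top,\qquad
V=\frac1{mn}\diag(H_\eta)_\eta\ \oplus\ \frac{Z_\perp}{\rho}.
\]
Then $H_\xi=\langle W_\xi,V\rangle$ by~\eqref{eq:rep}, and $\|V\|_*\le2\|H\|_\U+\gamma(M)$ by~\eqref{eq:perp}. It suffices to check~\eqref{eq:W} on each block. For the first block it is the bound $[K_\eta]\le d$. The second block has norm at most $\rho\mu\sqrt{ab}\le d$, and by~\eqref{eq:cov} its two second moments have norms at most $\rho^2b$ and $\rho^2a$.
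\end{proof}

\begin{lemma}\label{lem:main}
If $N\ge N_0$, then with probability at least $1-\Delta/2$, every $M\in\R^{a\times b}$ satisfies
\begin{equation}\label{eq:main}
\|H\|_\U\le3\|H\|_\Omega+\gamma(M).
\end{equation}
\end{lemma}

\begin{proof}
Let
\[
S=\sup_{\|V\|_*\le1}\Big|\sum_k\big(|\langle W_{\xi^k},V\rangle|-\E|\langle W_\xi,V\rangle|\big)\Big|,\qquad t=\frac1{24d}.
\]
Apply Proposition~\ref{prop:sym}, the duality of the nuclear and spectral norms, and Proposition~\ref{prop:mgf}. Since $2mn+a+b\le4mn$, we get
\[
\E e^{tS/4}\le\E\exp\Big(t\Big\|\sum_k\epsilon_kW_{\xi^k}\Big\|\Big)\le4mn\,e^{Nt^2d}.
\]
By Markov's inequality,
\[
\mathbb P(S>N/3)\le4mn\,e^{Nt^2d-Nt/12}=4mn\,e^{-N/(576d)}\le\Delta/2.
\]
When $S\le N/3$, Lemma~\ref{lem:lift} gives $\|H\|_\U\le\|H\|_\Omega+\frac13\big(2\|H\|_\U+\gamma(M)\big)$ for every $M$. This rearranges to~\eqref{eq:main}.
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

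\begin{proof}[Proof of Theorem~\ref{thm:exact}]
A solution of~\eqref{eq:hard} has $\|H\|_\Omega=0$ and $\gamma(M)\le0$. By~\eqref{eq:main}, $H=0$.
\end{proof}

For the other two theorems, put
\[
H=\widehat R-R,\qquad h=\|H\|_\U,\qquad\gamma=\gamma(\widehat M),\qquad z=\Big(\frac1N\sum_kH_{\xi^k}^2\Big)^{1/2}.
\]
On the event of Lemma~\ref{lem:main} we have
\begin{equation}\label{eq:two}
h\le3z+\gamma,\qquad z^2+\Lambda\gamma\le\frac2N\sum_k\zeta_kH_{\xi^k}.
\end{equation}
The first inequality uses $\|H\|_\Omega\le z$. The second says that the objective~\eqref{eq:soft} is no larger at $\widehat M$ than at $M_*$.

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Condition on $\Omega$. The vectors $([XMY^\top]_{\xi^k})_{k\le N}$ form a subspace of $\R^N$ of dimension at most $ab$, which contains $(H_{\xi^k})_k$. Fix an orthonormal basis of it. The inner product of $(\zeta_k)_k$ with a basis vector is $\sigma$-subgaussian, so its absolute value exceeds $\sigma\sqrt{2\theta}$ with probability at most $2e^{-\theta}$. Thus, except with probability $2ab\,e^{-\theta}\le\Delta/2$, the Cauchy--Schwarz inequality gives
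\[
\frac1N\sum_k\zeta_kH_{\xi^k}\le sz,\qquad s:=\sigma\sqrt{2ab\,\theta/N}.
\]
Insert this into~\eqref{eq:two} and maximize over $z$:
\[
h\le3z+\frac{2sz-z^2}{\Lambda}\le\frac{(s+3\Lambda/2)^2}{\Lambda}\le5\Lambda+\frac{2s^2}{\Lambda}.
\]
This is~\eqref{eq:alllambda}.

Since $\rho,\mu\ge1$ and $mn\ge ab$, condition~\eqref{eq:lambda} implies $C^{-1}\sigma\sigma_0^2\sqrt{b/N}\le\Lambda\le C\mathcal E$. Hence
\[
h\le5C\mathcal E+4C\theta\,\sigma\sigma_0^{-2}a\sqrt{b/N}\le9C\theta\mathcal E.
\]
The left side of~\eqref{eq:risk} is at most $L_\ell h$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Apply Proposition~\ref{prop:mgf} with $\epsilon=\zeta/\sigma$ and $t=\sqrt{\theta/(Nd)}\le1/d$. By Markov's inequality, except with probability $4mn\,e^{-\theta}=\Delta/2$,
\[
\frac1N\Big\|\sum_k\zeta_kW_{\xi^k}\Big\|\le2\sigma\sqrt{d\theta/N}\le\frac{\Lambda}{12}.
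\]
Lemma~\ref{lem:lift} and~\eqref{eq:two} then give $z^2+\Lambda\gamma\le\frac\Lambda6(2h+\gamma)$, that is, $z^2+\frac56\Lambda\gamma\le\frac13\Lambda h$. Using $\gamma\ge h-3z$, we obtain
\[
\tfrac12\Lambda h\le\tfrac52\Lambda z-z^2\le\tfrac{25}{16}\Lambda^2.
\]
So $h\le4\Lambda$, and the excess risk is again at most $L_\ell h$.
\end{proof}

\section{Necessity of the corrections}\label{app:examples}

The proofs above do not depend on this appendix. We take $\Delta=1/2$. Both examples satisfy (a), (b), and the incoherence assumption in the main text of~\cite{L}, which is
\begin{equation}\label{eq:entrywise}
\max\big\{m\|\bar X\|_\infty^2,\ n\|\bar Y\|_\infty^2,\ a\|A\|_\infty^2,\ b\|B\|_\infty^2\big\}\le\mu.
\end{equation}

\begin{example}[The excess risk and the cap on $\lambda$]\label{ex:const}
Let $m=n=N$ and $a=b=1$, and let $X=Y$ be the constant unit vector. Let every entry of $R$ equal $2$, and let the noise be a uniform sign. All the assumptions, including (c), hold with $\mu=\mu_1=\sigma_0=\sigma=1$. For large $n$ the threshold of~\cite{L} is met, and its bounds are $O(n^{-1/2}\log^3n)$.

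Take $\ell(x,y)=\min\{|x-y|,3\}$, or the absolute loss. Each observation is $1$ or $3$ with equal probability. So every predictor has risk at least $1$, which is the risk of $R$. This forces the first correction.

The common value of the entries of $\widehat R$ is $\max\{0,\bar y-\Lambda/2\}$, where $\bar y\in[1,3]$ is the mean observation and $\Lambda=\lambda n$. The uncapped choice $\lambda=n^{-1/2}$ therefore gives $\widehat R=0$ for $n\ge36$, and the excess risk equals $1$. This forces the second correction.
\end{example}

\begin{example}[Incoherence]\label{ex:had}
Let $m=n=a=b=4^\kappa$, and let $F$ be the orthogonal Sylvester--Hadamard matrix of order $n$. First, the choice $X=Y=F$ and $A=B=F^\top e_1$ satisfies~\eqref{eq:entrywise} with $\mu=1$, while (b) requires $\mu_1\ge n^2$. So~\eqref{eq:entrywise} does not imply $\mu_1\le\mu^4r$.

We now show that (a), (b) and~\eqref{eq:entrywise} together are still insufficient. Let $J$ be the $4\times4$ matrix of ones, and let $G=(J/2-I)^{\otimes\kappa}$. The entries of $G$ are $\pm n^{-1/2}$, and $G=FSF^\top$ for a diagonal sign matrix $S$. Put
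\[
X=Y=F\Big(\frac{3I+S}{4}\Big)^{1/2},\qquad v=Ge_1,\qquad u=XX^\top v=\frac{3v+e_1}{4}.
\]
Then $\sigma_0^2=1/2$. Let $c=\|X^\top v\|\in[2^{-1/2},1]$, $A=B=X^\top v/c$ and $M_*=AA^\top$. We have
\[
A=\Sigma_1SF^\top e_1/c,\qquad\bar X\Sigma_1^{-1}A=v/c,\qquad XA=u/c.
\]
So (a), (b) and~\eqref{eq:entrywise} hold with $\mu=2$ and $\mu_1=r=1$, while (c) fails for large $n$.

Take $N=\lceil n^{5/4}\rceil$, which exceeds the threshold of~\cite{L} for large $n$. With probability tending to one, the entry $(1,1)$ is not sampled and, by Chernoff's bound, each row and column contains at most $q=2n^{1/4}$ samples. We work on this event, with $n$ large.

\smallskip\noindent\emph{Exact recovery fails.}
Suppose $M_*$ solves~\eqref{eq:hard}. By Lagrange duality, there is a matrix $\Gamma$ supported on $\Omega$ such that $X^\top\Gamma X$ is a subgradient of the nuclear norm at $M_*$. Such a subgradient has norm one, and both it and its transpose fix $A$. Therefore $\|\Gamma\|\le2$ and $\Gamma u=\Gamma^\top u=v$.

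Each column of $\Gamma$ has $\ell_1$ norm at most $2\sqrt q$. From $\Gamma^\top e_1=4v-3\Gamma^\top v$ we get $|\Gamma_{1,j}|\le10\sqrt{q/n}$ for all $j$. Since $\Gamma_{1,1}=0$ and $|u_j|\le n^{-1/2}$ for $j\ne1$,
\[
n^{-1/2}=|(\Gamma u)_1|\le q\cdot10\sqrt{q/n}\cdot n^{-1/2}.
\]
This says $n\le800\,n^{3/4}$, which is false for large $n$. So every solution $M$ of~\eqref{eq:hard} has $H\ne0$.

\smallskip\noindent\emph{More than $n/2$ entries are wrong.}
Suppose such an $H$ has at most $n/2$ nonzero entries, and put $H_\perp=nXZ_\perp X^\top$ in the notation of Lemma~\ref{lem:lift}. By~\eqref{eq:subgrad} and $\|M\|_*\le\|M_*\|_*$,
\[
\|H_\perp\|_{\Fr}\le n\|Z_\perp\|_*\le|v^\top Hv|/c^2\le2n^{-1/2}\|H\|_{\Fr}.
\]
At least $n/2$ rows of $H$ vanish, and $|u_i|\ge\frac34n^{-1/2}$ for all $i$. So some vector $p$ supported on these rows has $p^\top u=1$ and $\|p\|\le2$. The matrix $\Pi=I-up^\top$ satisfies $\Pi u=0$, $\Pi H=H$ and $\|\Pi\|\le3$. Define $\Pi'$ in the same way from the columns. Since $H-H_\perp$ has the form $uw^\top+w'u^\top$, we get $H=\Pi H_\perp\Pi'^\top$. Hence $\|H\|_{\Fr}\le18n^{-1/2}\|H\|_{\Fr}$, a contradiction.

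\smallskip\noindent\emph{The generalization bounds fail.}
Fix $n$ and take zero noise, which is $\sigma$-subgaussian for every $\sigma>0$. As $\sigma\to0$ we have $\lambda\to0$, with or without the cap. The solutions of~\eqref{eq:soft} then stay bounded and accumulate only at solutions of~\eqref{eq:hard}. There are finitely many possible $\Omega$. By compactness, there is thus a $\tau>0$ such that, for all small $\sigma$, at least $n/2$ entries of $\widehat R-R$ exceed $\tau$ in absolute value.

For $\ell(x,y)=\min\{|x-y|,\tau\}$, and for the absolute loss, the excess risk is then at least $\tau/(2n)$. However, as $\sigma\to0$, the bounds in Theorems~2 and~3 of~\cite{L} tend to $O(\tau n^{-5/4})$ and to $0$ respectively. This forces the third correction.
\end{example}

\end{document}
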